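# A short proof of the complexity bound for MCMC-FEM in Bayesian inversion of log-normal diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error versus work theorem of Hoang and Schwab for the Finite Element independence sampler with log-normal diffusion coefficient is given a short, self-contained proof. We work in their setting: algebraically decaying expansion functions, $H^{1+t}$ regularity of the forward solution (required here with a prior moment of order greater than one), a local Riesz basis of the Finite Element spaces, and their cost model with exact integration. Conditioning on a sequence of coin tosses turns the sampling error into a sum of independent, centred variables and one initial term. This gives both the mean square bound and the bound with Gaussian confidence level, without ergodic or limit theorems for Markov chains. The confidence bound holds with an explicit rate in the mesh size. With a fixed number of solver iterations, the work bound holds for every run and not only in expectation.

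## 1. Introduction

We study the inference of a log-normal coefficient $K(\cdot,u)$ in the diffusion problem
$$-\nabla\cdot(K(\cdot,u)\nabla P(u))=f\ \text{ in }D\subset\mathbb R^d,\qquad P(u)|_{\partial D}=0. \tag{1.1}$$
The parameter $u=(u_1,u_2,\dots)$ has the standard Gaussian product measure $\gamma$ as its prior. The data are $\delta=\mathcal O(P(u))+\vartheta\in\mathbb R^k$, where $\mathcal O$ is bounded and linear, and $\vartheta\sim N(0,\Sigma)$ with $\Sigma$ positive definite. The posterior is (see [19])
$$\frac{d\gamma^\delta}{d\gamma}(u)\propto W(P(u)),\qquad W(v):=\exp\Big(-\tfrac12\big|\Sigma^{-1/2}(\delta-\mathcal O(v))\big|^2\Big). \tag{1.2}$$
The task is to compute $\mathbb E^{\gamma^\delta}[g]$, where $g(u)=\ell(P(u))$ and $\ell$ is a bounded linear functional.

Hoang and Schwab [9], extending the uniformly elliptic analysis of [10], considered the independence sampler with a $J$-term truncation of $\log K$ and $N$ Finite Element unknowns. Let $J^{-q}$ be the truncation rate and $N^{-t/d}$ the Finite Element rate. Their main result [9, Theorem 4.14] states that $s^2N^{2t/d}$ steps give the error $O(N^{-t/d})$ at expected cost $O(s^2(\log N)^{d-1}N^{1+t(2+1/q)/d})$. The error bound holds in mean square for $s=1$. For each $s>0$ it also holds with a probability that tends to the standard Gaussian measure of $[-c's,c's]$. The proof uses weighted geometric ergodicity, made uniform in the discretization by a perturbation argument, together with Hellinger estimates and a parameter-dependent stopping rule for the linear solver.

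Shorter routes to the mean square part are known. An independence sampler with bounded weight satisfies a Doeblin condition [13], and its drift constants are explicit [1, Appendix C]. The uniform lower bound on the normalizing constant therefore gives uniform geometric ergodicity, from which a mean square bound is deduced; see [8] and [18, Section 5.1]. Alternatively, mean square bounds follow from regeneration, by Kac's theorem, Wald's identities and Lorden's inequality [11]. Neither route gives the Gaussian confidence level. Since the chain changes with $N$, that statement calls for a further argument, such as a central limit theorem for arrays of Markov chains [15].

We obtain both parts at once. The proof rests on three observations.

1. The sampler can be run by tossing a coin whose bias does not depend on the discretization, and restarting from the target at each success. *Given all the tosses*, the blocks between successes are independent, and every state after the first success has exactly the target law. Each block sum, even one cut off by the end of the run, is then centred. No renewal theory is needed.
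2. The function $W$ in (1.2) is bounded and globally Lipschitz. The bias is therefore controlled by a single identity.
3. One can afford $J$ conjugate gradient steps for every proposal, because assembling the matrix costs as much. This many steps already give an error $O(J^{-q})$ in the mean.

The ingredients have earlier sources. The coin construction is the splitting of Athreya and Ney [2] and Nummelin [14]. That the independence sampler restarts from its target is the basis of the perfect sampler in [4]. The normal approximation is Lindeberg's [12]. Strang-type estimates for log-normal coefficients appear in [3], and direct estimates of posterior expectations as ratios in [16]. To our knowledge, the idea of trading a parameter-dependent contraction of the solver for an algebraic rate in the mean is due to Herrmann [7]. Our contribution is the resulting short proof, and the sharper statement in Theorem 4.5.

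Section 2 treats the sampler on an abstract probability space. Section 3 introduces the log-normal problem. Section 4 contains the discretization and the main theorem. We write $\nu(\psi)=\int\psi\,d\nu$, and $\xi$ denotes a standard normal variable independent of everything else. Probability and expectation for the chain are denoted by $\mathcal P$ and $\mathcal E$. Constants $C$ may change from line to line. They never depend on $u$, the discretization, the number of steps or $s$.

## 2. The independence sampler for unbounded functionals

Let $(U,\Theta,\gamma)$ be a probability space and $w:U\to(0,1]$ a measurable function. Put $Z=\gamma(w)$ and $d\pi=Z^{-1}w\,d\gamma$. The *independence sampler with weight $w$* starts from $u^{(0)}\sim\mu$. From the state $u$ it proposes $v\sim\gamma$ and accepts with probability
$$\alpha(u,v)=\min\{1,w(v)/w(u)\}.$$
Its kernel is
$$p\psi(u)=\int\alpha(u,v)\psi(v)\,d\gamma(v)+\Big(1-\int\alpha(u,v)\,d\gamma(v)\Big)\psi(u). \tag{2.1}$$
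Since $w(u)\alpha(u,v)=\min\{w(u),w(v)\}$ is symmetric, $\pi p=\pi$.

We use one fact about independent variables, Lindeberg's inequality [12]. If $X_1,\dots,X_M$ are independent and centred, $\tau^2=\sum_i\mathcal E X_i^2$, and $h$ is smooth with compact support, then
$$\Big|\mathcal E\,h\Big(\sum_iX_i\Big)-\mathcal E\,h(\tau\xi)\Big|\le\tfrac12\|h'''\|_\infty\sum_i\mathcal E|X_i|^3. \tag{2.2}$$
To see this, replace the $X_i$ one at a time by independent centred Gaussians of the same variance. In Taylor's formula the terms of order at most two have equal expectations. The two remainders contribute at most $\frac16(1+\mathcal E|\xi|^3)\|h'''\|_\infty\mathcal E|X_i|^3$, and $\mathcal E|\xi|^3<2$.

**Proposition 2.1.** *Let $0<z\le\frac12$, and let $\rho:U\to[1,\infty)$ satisfy $\gamma(\rho^3)<\infty$ and $\mu(\rho^2)<\infty$. Assume that $Z\ge z$, and let $\varphi$ be measurable with $|\varphi|\le\rho$ and $\pi(\varphi)=0$. Put*
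$$S_M=M^{-1/2}\sum_{n=1}^M\varphi(u^{(n)}),\qquad \sigma^2=3z^{-3}\gamma(\rho^2).$$
*Then, for all $M\ge1$ and $x>0$,*
$$\mathcal E S_M^2\le C, \tag{2.3}$$
$$\mathcal P(|S_M|\le2x)\ge\mathcal P(\sigma|\xi|\le x)-C(1+x^{-3})M^{-1/2}. \tag{2.4}$$
*The constant $C$ depends only on $z$, $\gamma(\rho^3)$ and $\mu(\rho^2)$.*

*Proof.* **Splitting.** Since $w\le1$, we have $\alpha(u,v)\ge w(v)$. Hence $p(u,\cdot)\ge z\pi$, and the rejection probability in (2.1) is at most $1-z$. Thus
$$R:=\frac{p-z\pi}{1-z}$$
is a Markov kernel with $\pi R=\pi$. For $\psi\ge0$, (2.1) gives $R\psi\le p\psi/(1-z)\le\psi+2\gamma(\psi)$. By induction,
$$R^n\psi\le\psi+2n\gamma(\psi). \tag{2.5}$$

Let $B=(B_n)_{n\ge1}$ be independent coins with success probability $z$, independent of $u^{(0)}$. Draw $u^{(n)}$ afresh from $\pi$ if $B_n$ is a success, and from $R(u^{(n-1)},\cdot)$ otherwise. This produces a chain with kernel $p$, so we may use it to compute the law of $S_M$.

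Let $T_1<T_2<\dots$ be the success times, and put $T_0=0$. The gaps $L_i=T_{i+1}-T_i$, $i\ge0$, are independent geometric variables. Their moments are finite and depend only on $z$, and $\mathcal EL_i^2\le2z^{-2}$. Let $Y_i$ be the sum of $\varphi(u^{(n)})$ over those $n\in\{1,\dots,M\}$ with $T_i\le n<T_{i+1}$. Since $T_i\ge i$,
$$S_M=M^{-1/2}Y_0+X,\qquad X:=M^{-1/2}\sum_{i=1}^MY_i .$$

**Conditioning on the coins.** Given $B$, the $Y_i$ are independent, because each block with $i\ge1$ starts with a fresh draw. Each state in such a block has conditional law $\pi R^{n-T_i}=\pi$. There are at most $L_i$ terms in $Y_i$, and $\pi\le\gamma/z$. Minkowski's inequality therefore gives
$$\mathcal E(Y_i\mid B)=0,\qquad \mathcal E(|Y_i|^r\mid B)\le z^{-1}\gamma(\rho^r)L_i^r\qquad(i\ge1,\ r=2,3). \tag{2.6}$$
For $n<T_1=L_0$, the conditional law of $u^{(n)}$ is $\mu R^n$. By (2.5) and Minkowski's inequality,
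$$\mathcal EY_0^2\le\mathcal E\big[L_0^2\big(\mu(\rho^2)+2L_0\gamma(\rho^2)\big)\big]\le C. \tag{2.7}$$

**The two bounds.** By conditional independence and (2.6),
$$\tau^2:=\mathcal E(X^2\mid B)\le\frac{\gamma(\rho^2)}{z}\cdot\frac1M\sum_{i=1}^ML_i^2 .$$
Taking expectations and using (2.7) proves (2.3). Moreover, $\tau>\sigma$ forces the average of the $L_i^2$ to exceed its mean by at least $z^{-2}$. Chebyshev's inequality gives $\mathcal P(\tau>\sigma)\le C/M$.

Fix a smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$, and put $h=\chi(\cdot/x)$. We first use (2.7). We then apply (2.2) conditionally on $B$, with the third moments from (2.6). This yields
$$\begin{aligned}\mathcal P(|S_M|\le2x)\ge\mathcal Eh(S_M)&\ge\mathcal Eh(X)-Cx^{-1}M^{-1/2}\\&\ge\mathcal Eh(\tau\xi)-C(x^{-1}+x^{-3})M^{-1/2}.\end{aligned}$$
Finally, $\mathcal Eh(\tau\xi)\ge\mathcal P(\sigma|\xi|\le x)-\mathcal P(\tau>\sigma)$. This proves (2.4). $\square$

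**Remark 2.2.** Geometric ergodicity is not needed below, but it follows at once. The splitting gives $p^n-\pi=(1-z)^n(R^n-\pi)$. By (2.5), if $|\psi|\le\mathcal V$ and $\gamma(\mathcal V)<\infty$, then
$$|p^n\psi(u)-\pi(\psi)|\le(1-z)^n\big(\mathcal V(u)+(2n+z^{-1})\gamma(\mathcal V)\big).$$
The constants involve only $z$ and $\gamma(\mathcal V)$. This can replace the perturbation argument in [9, Appendix A]; compare [1, Proposition C.1].

## 3. The log-normal diffusion problem

### 3.1. Coefficient and prior

Let $D\subset\mathbb R^d$ be a bounded Lipschitz polytope. Let $V=H_0^1(D)$ with norm $\|v\|_V=\|\nabla v\|_{L^2(D)}$. We fix $f,\ell\in V^*$, $\mathcal O\in(V^*)^k$ and $\delta\in\mathbb R^k$. The coefficient is
$$K(\cdot,u)=K_*+\exp\Big(\bar K+\sum_{j\ge1}u_j\psi_j\Big).$$

**Assumption 3.1.** *The functions $K_*\ge0$, $\bar K$ and $\psi_j$ belong to $L^\infty(D)$. For some $c,q>0$, we have $b_j:=\|\psi_j\|_{L^\infty(D)}\le cj^{-1-q}$ for all $j$.*

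**Lemma 3.2.** *If $a_j\ge0$ and $A=\sum_ja_j<\infty$, then $\int\exp(\sum_ja_j|u_j|)\,d\gamma\le2e^{A^2/2}$.*

*Proof.* We may assume $A>0$. The series $\sum_ja_j|u_j|$ has finite mean, so it converges almost surely. By convexity,
$$\exp\Big(\sum_ja_j|u_j|\Big)\le\sum_j\frac{a_j}{A}e^{A|u_j|}.$$
Now integrate and use $\mathcal Ee^{A|\xi|}\le2e^{A^2/2}$. $\square$

We work on the set $U=\{u\in\mathbb R^{\mathbb N}:\sum_jb_j|u_j|<\infty\}$, which has full prior measure. On $U$ define
$$\rho(u)=\big(\|K_*\|_\infty+e^{\|\bar K\|_\infty}\big)\exp\Big(\sum_jb_j|u_j|\Big)\ge1,\qquad r_J(u)=\sum_{j>J}b_j|u_j| .$$
By Lemma 3.2, *all moments of $\rho$ under $\gamma$ are finite*. Let $K^J$ be the coefficient obtained by setting $u_j=0$ for $j>J$. The definition of $\rho$ and the mean value theorem give
$$\rho^{-1}\le K,\,K^J\le\rho,\qquad |K-K^J|\le\rho\,r_J. \tag{3.1}$$

Let $a(v,v')=\int_DK\nabla v\cdot\nabla v'\,dx$, and let $a^J$ be the same form with $K^J$. By the Lax–Milgram lemma, (1.1) has a unique weak solution, and
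$$\|P\|_V\le\rho\|f\|_{V^*}. \tag{3.2}$$
The solution depends continuously on the coefficient in $L^\infty(D)$, and $K=\lim_JK^J$ on $U$. Hence $u\mapsto P(u)$ is measurable.

### 3.2. Spatial regularity

**Assumption 3.3.** *For some $0<t\le1$ and some $\beta>1$, we have $\int\|P(u)\|_{H^{1+t}(D)}^\beta\,d\gamma(u)<\infty$.*

For $t<1$, the $H^{1+t}$ regularity is a hypothesis in [9, Section 4.5] as well. Its integrability in $u$ is left implicit there, and Assumption 3.3 spells out what we need. Sufficient conditions in terms of Hölder coefficients are given in [3, 20]. For $t=1$, the assumption follows from the conditions on the data in [9, Assumption 4.3], which are those of the next lemma.

**Lemma 3.4.** *Let $D$ be convex and $f\in L^2(D)$. Let $K_*,\bar K,\psi_j\in W^{1,\infty}(D)$ with $\sum_j\|\psi_j\|_{W^{1,\infty}(D)}<\infty$. Then Assumption 3.3 holds with $t=1$ and every $\beta$.*

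*Proof.* By Lemma 3.2, $\rho_1=\exp(\sum_j\|\nabla\psi_j\|_\infty|u_j|)$ has all moments. Where $\rho_1$ is finite, $\|\nabla K\|_\infty\le C\rho\rho_1$ and
$$-\Delta P=K^{-1}(f+\nabla K\cdot\nabla P).$$
On a bounded convex domain, every $v\in V$ with $\Delta v\in L^2(D)$ satisfies $\|v\|_{H^2}\le C\|\Delta v\|_{L^2}$ [6, Theorem 3.2.1.2]. With (3.1) and (3.2), we obtain $\|P\|_{H^2}\le C\rho^3\rho_1$. $\square$

## 4. The MCMC Finite Element method

### 4.1. Discretization of the forward problem

Let $V^l\subset V$ be the continuous, piecewise linear functions on the $l$-th uniform, shape regular refinement of a simplicial mesh of $D$. We consider levels $l\ge1$ with $N:=\dim V^l\ge2$, so that $N\asymp2^{dl}$. We use the standard approximation property (see [17], and interpolate for $t<1$)
$$\inf_{Q\in V^l}\|v-Q\|_V\le C2^{-tl}\|v\|_{H^{1+t}(D)},\qquad v\in V\cap H^{1+t}(D). \tag{4.1}$$
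The Galerkin solution $P^{J,l}\in V^l$ is defined by $a^J(P^{J,l},v)=f(v)$ for all $v\in V^l$. It also satisfies (3.2).

The next assumption is the part of [9, Assumptions 4.12 and 4.13] that we need, with the basis normalized in $V$.

**Assumption 4.1.** *There are functions $\eta_\lambda$, each with a level $|\lambda|\in\mathbb N_0$, such that $\{\eta_\lambda:|\lambda|\le l\}$ is a basis of $V^l$ for every $l$, and:*

*(i) for some $0<\check c\le\hat c$ and all finite sums, $\check c\sum x_\lambda^2\le\|\sum x_\lambda\eta_\lambda\|_V^2\le\hat c\sum x_\lambda^2$;*

*(ii) for each $\lambda$ and each $m\le|\lambda|$, the support of $\eta_\lambda$ meets at most $C$ supports of level $m$ in a set of positive measure.*

Let $\mathbf A(u)$ be the matrix of $a^J$ in this basis. By (ii), it has at most $C(l+1)N\le CN\log N$ nonzero entries. By (i) and (3.1), its condition number satisfies
$$\kappa(u)\le\Lambda\,\frac{\operatorname{ess\,sup}K^J}{\operatorname{ess\,inf}K^J}\le\Lambda\rho^2,\qquad\Lambda=\hat c/\check c. \tag{4.2}$$

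Let $P_j^{J,l}$ be the $j$-th conjugate gradient iterate, started from zero. After $j$ steps the energy norm of the error has been multiplied by at most
$$2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^j\le2e^{-2j/\sqrt\kappa};$$
see [5, Theorem 10.2.6]. The initial error has energy norm at most $\rho^{1/2}\|f\|_{V^*}$. Hence
$$\|P^{J,l}-P_j^{J,l}\|_V\le2\|f\|_{V^*}\,\rho\,e^{-2j/\sqrt\kappa}. \tag{4.3}$$

We define the computed solution by
$$\tilde P:=P_J^{J,l}\quad\text{if }d\ge2,\qquad\qquad\tilde P:=P^{J,l}\quad\text{if }d=1.$$
Thus, for $d\ge2$, we perform $J$ iterations for every $u$. For $d=1$ we solve the tridiagonal system in the nodal basis directly. In both cases $\tilde P$ is a measurable function of $u_1,\dots,u_J$.

**Proposition 4.2.** *Under Assumptions 3.1, 3.3 and 4.1, for all $J\ge1$ and all $l$,*
$$\|\tilde P\|_V\le3\|f\|_{V^*}\,\rho,\qquad\gamma\big(\rho\,\|P-\tilde P\|_V\big)\le C(J^{-q}+2^{-tl}).$$

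*Proof.* The first bound follows from (4.3) and the bound (3.2) for $P^{J,l}$.

For the second, let $Q\in V^l$ and $e=P^{J,l}-Q$. Since $a^J(P^{J,l},e)=f(e)=a(P,e)$,
$$a^J(e,e)=(a-a^J)(P,e)+a^J(P-Q,e).$$
By (3.1), $\|e\|_V\le\rho^2(r_J\|P\|_V+\|P-Q\|_V)$. Minimizing over $Q$ and using (3.2) and (4.1), we get
$$\|P-P^{J,l}\|_V\le C\rho^3\big(r_J+2^{-tl}\|P\|_{H^{1+t}}\big).$$
Next, $e^{-y}\le Cy^{-q}$ for all $y>0$. Therefore (4.2), and (4.3) with $j=J$, give
$$\|P^{J,l}-\tilde P\|_V\le C\rho^{1+q}J^{-q}.$$
Multiply the last two bounds by $\rho$ and integrate. By Hölder's inequality and Assumption 3.3, $\gamma(\rho^4\|P\|_{H^{1+t}})$ is finite. By the Cauchy–Schwarz inequality,
$$\gamma(\rho^4r_J)\le\gamma(\rho^8)^{1/2}\sum_{j>J}b_j\le CJ^{-q}.\qquad\square$$

### 4.2. Approximation of the posterior expectation

Put
$$w=W(P),\qquad\tilde w=W(\tilde P),\qquad\tilde g=\ell(\tilde P),\qquad d\tilde\pi=\frac{\tilde w}{\gamma(\tilde w)}\,d\gamma .$$

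**Proposition 4.3.** *Under Assumptions 3.1, 3.3 and 4.1, there are constants $z\in(0,\frac12]$ and $C_1,C_2>0$, independent of $J$ and $l$, such that*
$$\gamma(\tilde w)\ge z,\qquad|\tilde g-\tilde\pi(\tilde g)|\le C_1\rho,\qquad\big|\tilde\pi(\tilde g)-\mathbb E^{\gamma^\delta}[g]\big|\le C_2(J^{-q}+2^{-tl}).$$

*Proof.* Both $\|P\|_V$ and $\|\tilde P\|_V$ are at most $C\rho$, so $w,\tilde w\ge e^{-C\rho^2}$. By Jensen's inequality, both $\gamma(w)$ and $\gamma(\tilde w)$ are at least
$$z:=\min\{\tfrac12,e^{-C\gamma(\rho^2)}\}.$$
Since $|g|,|\tilde g|\le C\rho$, the numbers $m:=\mathbb E^{\gamma^\delta}[g]$ and $\tilde\pi(\tilde g)$ are bounded in modulus by $C\gamma(\rho)/z$. This gives the second assertion, and also $|g-m|\le C\rho$.

Because $\gamma(w(g-m))=0$,
$$\gamma(\tilde w)\big(\tilde\pi(\tilde g)-m\big)=\gamma\big(\tilde w(\tilde g-g)\big)+\gamma\big((\tilde w-w)(g-m)\big).$$
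The function $y\mapsto e^{-|y|^2/2}$ has bounded gradient, so $W$ is Lipschitz on $V$. Also $\tilde w\le1$. The right-hand side is therefore at most $C\gamma(\rho\|P-\tilde P\|_V)$ in modulus, and Proposition 4.2 applies. $\square$

### 4.3. Error versus work

The MCMC-FE method runs the independence sampler with weight $\tilde w$ and returns
$$E_M=\frac1M\sum_{n=1}^M\tilde g(u^{(n)}).$$
Only the first $J$ coordinates of each proposal have to be drawn. We count operations as in [9, Section 4.5 and Remark 4.15].

**Assumption 4.4.** *Arithmetic and integration are exact. Each nonzero entry of a stiffness matrix costs $O(J)$ operations. A scalar random number, an elementary function value, and the value of $f$, $\ell$ or $\mathcal O$ on a basis function each cost $O(1)$. The initial state is given.*

**Theorem 4.5.** *Let Assumptions 3.1, 3.3, 4.1 and 4.4 hold, and let the initial law $\mu$ on $U$ satisfy $\mu(\rho^2)<\infty$. For $s>0$ and $N=\dim V^l$ with $s^2N^{2t/d}\ge1$, choose*
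$$J=\lceil N^{t/(dq)}\rceil,\qquad M=\lceil s^2N^{2t/d}\rceil .$$
*There are constants $C,c'>0$, independent of $N$ and $s$, such that the following hold.*

*(i) The method solves forward problems with at most $3s^2N^{1+2t/d}$ degrees of freedom in total. In every run, the number of operations is at most*
$$Cs^2(\log N)^{\min\{1,\,d-1\}}\,N^{1+t(2+1/q)/d}.$$

*(ii) The bound $|E_M-\mathbb E^{\gamma^\delta}[g]|\le CN^{-t/d}$ holds with probability at least*
$$p_N(s):=\int_{-c's}^{c's}\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx-C(s^{-1}+s^{-4})N^{-t/d}.$$
*In particular, for each fixed $s>0$, $p_N(s)$ tends to this Gaussian integral as $N\to\infty$.*

*(iii) In mean square,*
$$\big(\mathcal E|E_M-\mathbb E^{\gamma^\delta}[g]|^2\big)^{1/2}\le C(1+s^{-1})N^{-t/d}.$$

*Proof.* (i) There is one solve for the initial state and one for each proposal, and $M+1\le3s^2N^{2t/d}$. For $d\ge2$, assembly costs $O(JN\log N)$, and so do the $J$ conjugate gradient steps. For $d=1$, assembly and elimination cost $O(JN)$. Drawing the proposal and evaluating $\tilde w$ and $\tilde g$ cost $O(J+N)$. Since $J\le2N^{t/(dq)}$, the bound follows.

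(ii) and (iii). By Proposition 4.3, we may apply Proposition 2.1 to the weight $\tilde w$ and the function $\varphi=(\tilde g-\tilde\pi(\tilde g))/C_1$. The data $z$, $\rho$ and $\mu$ are the same for all $J$ and $l$. Our choices give
$$J^{-q}+2^{-tl}\le CN^{-t/d},\qquad M^{-1/2}\le s^{-1}N^{-t/d}.$$
Since $E_M-\tilde\pi(\tilde g)=C_1M^{-1/2}S_M$, Proposition 4.3 yields
$$\big|E_M-\mathbb E^{\gamma^\delta}[g]\big|\le\big(C+C_1s^{-1}|S_M|\big)N^{-t/d}.$$
Now (2.3) gives (iii), and (2.4) with $x=s$ gives (ii) with $c'=1/\sigma$. $\square$

**Remark 4.6.** Theorem 4.5 contains both assertions of [9, Theorem 4.14]. The assertion in probability is made there for a fixed initial state. Every point mass in $U$ is admissible here, because $\rho$ is finite on $U$. The mean square assertion is made there for an initial law $\bar\gamma$ with bounded density with respect to $\gamma$. This law is admissible too, and one takes $s=1$ in (i) and (iii). The probability $p_N(s)$ is necessarily a lower bound, since the error vanishes when $\ell=0$.

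**Remark 4.7.** The proof also covers the stopping rule of [9]. That rule uses bounds $\check K(u)$ and $\hat K(u)$ which satisfy $\rho^{-1}\le\check K\le K^J\le\hat K\le\rho$, and it performs
$$j(u)=\big\lceil C_*(l+|\log\check K|)(\hat K/\check K)^{1/2}\big\rceil$$
iterations. For $C_*\ge\sqrt\Lambda$, (4.2) and (4.3) bound the iteration error by $C\rho\,2^{-tl}$. Hence Propositions 4.2 and 4.3 hold for this solver, and so do (ii) and (iii). Moreover, $j(u)\le Cl\rho(u)^2$. The mean of $j$ under $\gamma$, and under $\mu$, is therefore at most $Cl\le CJ$. The operation count in (i) then holds in expectation.

## 5. Concluding remarks

The sampler enters the proof through two inequalities only: $\tilde w\le1$ and $\gamma(\tilde w)\ge z$. The lack of uniform ellipticity enters only through the moments of the function $\rho$. Since Proposition 2.1 is non-asymptotic and uniform in the weight, the mesh level and the length of the chain can be increased together without further argument.

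Under the stated assumptions, the work bound is deterministic, and its logarithmic factor is at most $\log N$ in every dimension. As in [9], the constants depend on the data and in general deteriorate as $\Sigma\to0$. The argument uses that proposals are drawn independently from the prior. We make no claim for other proposals or for quadrature errors.
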